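\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sR}{\mathsf R}
\newcommand{\sW}{\mathsf W}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
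\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\title{Lyapunov exponents for lattices\\of truncated orthogonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider products of $N$ independent sparse matrices. Each factor applies an $n\times n$ corner of a Haar orthogonal or unitary matrix of size $n+l$ at every site of a graph, and passes the outputs to the neighbouring sites. On the torus of odd side $L\to\infty$ in dimension $d\ge3$, for every fixed $l\ge1$ and every fixed multiple $n$ of $2d$, we describe any fixed number of leading Lyapunov exponents. They are asymptotically equally spaced, with spacing $1/(2n_*)$ for an explicit $n_*\asymp L^d$. If $N/n_*\to\infty$, their fluctuations are Gaussian but not independent: any two have the same explicit positive correlation. If $N/n_*$ has a positive finite limit, the largest singular values have the critical statistics of Ginibre products, up to a common log-normal factor. The results extend to $d=1,2$ for sufficiently large growing $n$, where the correlation may vanish, and we locate a sharp transition for $d=2$ and $l=n\asymp\log L$. They also extend to band matrices with independent log-concave entries, if the bandwidth is much larger than $\sqrt L$ for $d=1$, much larger than $\sqrt{\log L}$ for $d=2$, or a large constant for $d\ge3$.
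\end{abstract}

\section{Introduction}
\subsection{Model and main results}
Let $V$ be a set of $K$ sites. Let $P$ be a symmetric, irreducible and aperiodic stochastic matrix on $V$, invariant under a transitive group of permutations. Take integers $n,l\ge1$ such that every $nP(x,y)$ is an integer. We work over $\FF=\RR$, with $\beta=1$, or over $\FF=\mathbb C$, with $\beta=2$. Write $\FF^{nK}=\bigoplus_{x\in V}\FF^n$, and fix a permutation matrix $S$ that moves $nP(x,y)$ coordinates from block $x$ to block $y$, for all $x,y$.

For $i\ge1$ and $x\in V$, let $A_{i,x}$ be the upper-left $n\times n$ corners of independent Haar orthogonal ($\beta=1$) or unitary ($\beta=2$) matrices of size $n+l$. Our object is the product
\begin{equation}\label{eq:model}
 X_N=A_N\cdots A_1,\qquad A_i=S\diag(A_{i,x}:x\in V).
\end{equation}
With $s_1\ge s_2\ge\cdots$ denoting singular values, its finite-time and limiting Lyapunov exponents are
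\[
 \lambda_{j,N}=\frac1N\log s_j(X_N),\qquad \lambda_j=\lim_{N\to\infty}\lambda_{j,N}.
\]
The limit is deterministic, and holds almost surely and in $L^1$~\cite{FK}.

For $K=1$ this is the product of truncated Haar matrices studied by Dong~\cite{Dong}. For $K>1$ the factors are not rotationally invariant. Each row has only $n$ nonzero entries, and $n$ may stay bounded as $K\to\infty$.

Let $1=\pi_1,\pi_2,\ldots,\pi_K$ be the eigenvalues of $P$, and set
\[
 \omega=\frac{l}{n(n+l)},\qquad
 G=\frac1K\sum_{a\ge2}\frac1{1-\pi_a^2},\qquad
 \trel=\max_{a\ge2}\frac1{1-\pi_a^2},
\]
with $G=0$ and $\trel=1$ if $K=1$. Thus $G$ is the diagonal entry of the Green function of $P^2$, and $\trel$ is the relaxation time of $P^2$. We consider any sequence of models along which
\begin{equation}\label{eq:assumption}
 \frac{\omega\trel}{K}\longrightarrow0,\qquad \omega G\longrightarrow g\in[0,\beta/2),
\end{equation}
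and we define the effective dimension
\begin{equation}\label{eq:nstar}
 n_*=\frac K\omega\,(1+g)\Bigl(1-\frac{2g}\beta\Bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assumption} and fix $k\ge1$.
\begin{enumerate}
\item[(i)] For $1\le j\le k$,
\[
 \lambda_j=\frac12\log\frac n{n+l}-\frac1{2n_*}\Bigl(j-1+\frac{1+g}\beta+o(1)\Bigr).
\]
\item[(ii)] If $N/n_*\to\infty$, at any rate, then with $\one=(1,\ldots,1)^{\mathsf T}$,
\[
 \sqrt{2\beta Nn_*}\,\Bigl(\lambda_{j,N}-\lambda_j-\frac{\log(nK)}{2N}\Bigr)_{j\le k}
 \ \Longrightarrow\ \Ncal\bigl(0,\,I_k+g\one\one^{\mathsf T}\bigr).
\]
\item[(iii)] If $N/n_*\to\tau\in(0,\infty)$, then
\[
 \Bigl(\Bigl(\frac{n+l}n\Bigr)^N\frac{s_j(X_N)^2}{nK}\Bigr)_{j\le k}
 \ \Longrightarrow\ \bigl(e^{\zeta}\nu_j(\tau)\bigr)_{j\le k}.
\]
Here $\zeta\sim\Ncal(-g\tau/\beta,\,2g\tau/\beta)$ is independent of the strictly positive sequence $(\nu_j(\tau))_{j\ge1}$. This sequence is the limit in law, as $m\to\infty$, of $(s_j^2/m)_{j\ge1}$ for a product of $\lfloor\tau m\rfloor$ independent $m\times m$ Ginibre matrices over $\FF$ with entries of variance $1/m$.
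\end{enumerate}
\end{theorem}

The existence of the Ginibre limit in (iii) is part of the assertion. On lattices the hypothesis takes the following form.

\begin{corollary}\label{cor:torus}
Let $P$ be the simple random walk on $(\ZZ/L\ZZ)^d$, where $d$ is fixed and $L\to\infty$ is odd, and let $2d$ divide $n$. Theorem~\ref{thm:main} applies in each of the following cases.
\begin{enumerate}
\item[(a)] $d\ge3$, and $n,l$ are arbitrary and fixed. Then $g=\omega G_d>0$, where $G_d$ is the expected number of visits of the simple random walk on $\ZZ^d$ to its starting point.
\item[(b)] $d=2$, and $\frac2\pi\omega\log L\to g<\beta/2$.
\item[(c)] $d=1$, and $\omega L\to0$. Then $g=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The eigenvalues of $P$ are $d^{-1}\sum_i\cos(2\pi m_i/L)$, so $\trel\asymp L^2$. Comparing the sum defining $G$ with an integral gives $G\to G_d$ for $d\ge3$, $G\sim\frac2\pi\log L$ for $d=2$, and $G=O(L)$ for $d=1$. In case (a) we have $\omega<1/n\le1/6$ and $G_d\le G_3<1.52$, so $g<1/2$.
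\end{proof}

\begin{remark}
By (ii), two distinct exponents have limiting correlation $g/(1+g)$. The independence found in \cite{HP,Dong} is therefore lost at finite range. By (iii), the ratios of the top singular values remain universal. For $\beta=2$, the points $\log\nu_j(\tau)+\tau/2$ form the determinantal process with the critical kernel of \cite[Theorem~1.2]{LWW}.
\end{remark}

\begin{remark}
The bound $\beta/2$ in \eqref{eq:assumption} cannot be raised; see Theorem~\ref{thm:threshold}. Band matrices with independent entries are treated in Theorem~\ref{thm:band}. Unlike \cite{Dong}, we keep $k$ fixed and give no rate of convergence. We do not treat $N\ll n_*$.
\end{remark}

\subsection{Prior Work}
Precise information on individual Lyapunov exponents in large dimension has come mainly from invariant ensembles. There the diagonal entries in the QR decomposition have independent increments, as in Newman's computation for Gaussian factors~\cite{Newman}. Hanin and Paouris~\cite{HP} combined this with a projection estimate to obtain a joint Gaussian approximation. Dong~\cite{Dong} did the same for truncated Haar matrices and identified $N\omega$ as the governing parameter. For fixed $k$ that result requires $N\omega\gg\log^2n$. For $K=1$, the shift in Theorem~\ref{thm:main}(ii) accounts for this logarithm.

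The critical regime, in which depth and dimension are comparable, was found for complex Ginibre matrices by Akemann, Burda and Kieburg~\cite{ABK} and by Liu, Wang and Wang~\cite{LWW}. Ahn~\cite{Ahn} extended it to a class of right unitarily invariant factors. Liu and Zou~\cite{LZ} recently proved GOE edge statistics for real Ginibre products below the critical depth. Without invariance, Isopi and Newman~\cite{IN} and Hanin and Jiang~\cite{HJ} obtained the global distribution of exponents for full matrices with independent entries. Drogin~\cite{Drogin} bounded the gaps from below, at the order of the inverse dimension, for factors with smooth densities and for transfer matrices with GOE blocks. De Luca, Liu, Nahum and Zhou~\cite{DLNZ} argued by the replica method that the critical statistics should also govern spatially local many-body circuits.

For sparse and spatially extended products, the top exponent has long been related to directed polymers; see Eckmann and Wayne~\cite{EW} and Cook and Derrida~\cite{CD}. The second condition in \eqref{eq:assumption} is the $L^2$ condition of polymer theory~\cite{Bolthausen}, and case (b) of Corollary~\ref{cor:torus} parallels the subcritical regime of Caravenna, Sun and Zygouras~\cite{CSZ}. The first condition says that the spacing of the exponents is much smaller than the relaxation rate. It is the analogue of the Thouless criterion, which lies behind the $\sqrt L$ threshold for a single Hermitian band matrix~\cite{FM}. We know of no earlier determination of the leading gaps, or of the joint fluctuations, for a lattice product with fixed range and fixed disorder.

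Several of our tools have precedents. Moment bounds from a sharp martingale inequality and a renewal equation are used for stochastic heat equations in \cite{FoKh}. Green function correctors for the overlap appear in \cite{CH}, and diffusion limits of Gram matrices in \cite{LNR}. Recovering the top of a spectrum from random corners is an idea of Olshanski and Vershik~\cite{OV}, and the contraction argument follows Le Page~\cite{LePage}.

\subsection{Outline of the article}
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sub:increments} describes one factor and finds two exact quadratic martingales, which determine $n_*$ and the correlation. Section~\ref{sub:moments} bounds moments of order slightly above two for a single vector. Section~\ref{sub:volumes} is the main step: it controls every orthonormal frame, however localized, under a condition that does not depend on $k$. Section~\ref{sub:diffusion} gives a diffusion limit, and Section~\ref{sub:completion} deduces the theorem. Section~\ref{sec:extensions} treats the threshold and band matrices.

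\medskip
\noindent\textbf{Notation.} Put $M=n+l$ and $\alpha=2/\beta$. We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ for the operator norm and $\norm\cdot_r$ for the norm of $L^r(\Prob)$. Constants $C$ may depend on $k,\beta,g$, and constants $C_r$ also on $r$. All estimates are meant for sufficiently late members of the sequence of models. Note that \eqref{eq:assumption} forces $n_*/\trel\to\infty$, and also $nK\to\infty$ because $1/\omega\le n(n+1)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
As in \cite{HP,Dong}, we follow the volumes spanned by a frame. Their logarithmic increments are no longer independent, since they depend on how the frame is spread over $V$.

Set $B_t=\sqrt{M/n}\,A_t$ and $Y_t=B_t\cdots B_1$, and let $\Fcal_t$ be generated by the randomness of the first $t$ factors. A $k$-frame is an $nK\times k$ matrix $\Theta$ with $\Theta^*\Theta=I$. We write
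\[
 Y_t\Theta=\Theta_tR_t,\qquad Z_t=\Theta^*Y_t^*Y_t\Theta=R_t^*R_t,
\]
where $\Theta_t$ is a frame and $R_t$ is upper triangular with positive diagonal. The frames $\Theta_t$ form a Markov chain.

Let $\Pi$ be the $K\times K$ matrix with all entries $1/K$. By transitivity,
\[
 \mu_u:=P^{2u}(x,x)-\frac1K=\frac1K\sum_{a\ge2}\pi_a^{2u},\qquad \sum_{u\ge0}\mu_u=G.
\]
For any $nK\times k$ matrix $\Theta$ with blocks $\Theta(x)$, put $Q(x)=\Theta(x)^*\Theta(x)$ and
\[
 F(\Theta)=\sum_{u\ge0}\sum_{x\in V}\norm{\bigl((P^u-\Pi)Q\bigr)(x)}_{\mathrm{HS}}^2 .
\]
This measures how far $\Theta$ is from being evenly spread. For a vector $v$, the function $Q$ is the intensity $z(x)=|v(x)|^2$, and we put $\Omega(v)=\sum_xz(x)^2$. There is a finite set $\mathcal E$ of unit vectors of $\FF^k$, depending only on $k$ and $\beta$, such that
\begin{align}
 F(\Theta R)&\le\norm R^4F(\Theta),& F(\Theta)&\le C\sum_{e\in\mathcal E}F(\Theta e),\label{eq:F1}\\
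 F(v)&\le G|v|^4,& F(v)&\le2\sum_{0\le u\le\trel}|P^uz|^2.\label{eq:F2}
\end{align}
Indeed, the second bound is polarization and the third is convexity in $z$. For the last, the terms with $u>\trel$ contribute at most $e^{-1}F(v)$.

We use the following two results, together with Rosenthal's inequality and the central limit theorem for martingales \cite[Theorem~2.12 and Corollary~3.1]{HH}.

\begin{proposition}[\cite{Rio}]\label{prop:rio}
If $r\ge2$, $x_0\in\RR$, and $d_1,\ldots,d_m$ are real martingale differences, then
\[
 \Bigl\lVert x_0+\sum_id_i\Bigr\rVert_r^2\le x_0^2+(r-1)\sum_i\norm{d_i}_r^2 .
\]
\end{proposition}

\begin{proposition}[{\cite[Lemma~2.4 and Section~3]{Dong}}]\label{prop:beta}
Let $A$ be the $n\times n$ corner of a Haar matrix of size $n+l$, and let $\Theta$ be a $j$-frame in $\FF^n$. Then $\det(\Theta^*A^*A\Theta)$ has the law of a product of independent $\operatorname{Beta}(\beta(n-a+1)/2,\beta l/2)$ variables, $1\le a\le j$.
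\end{proposition}

A Beta variable is a quotient of two Gamma variables. For a Gamma variable of shape at least $1/2$, the logarithm of its ratio to its mean has uniformly bounded moments. Since $\frac{M(n-a+1)}{n(M-a+1)}\in[1/j,1]$, we obtain, uniformly in $n$ and $l$,
\begin{equation}\label{eq:logbeta}
 \norm{\log\det\bigl(\tfrac Mn\Theta^*A^*A\Theta\bigr)}_r\le C_{j,r}.
\end{equation}

\subsection{Dirichlet increments}\label{sub:increments}
For $y\in V$, let $y_1,\ldots,y_n$ be the sites to which $S$ sends the coordinates of block $y$. Fix a vector $v$, and let $z_t$ be the intensity of $Y_tv$. A Haar matrix sends a unit vector to a uniform one. Hence, for $f:V\to\RR$,
\begin{equation}\label{eq:recursion}
 \sum_xf(x)z_{t+1}(x)=\sum_yz_t(y)\,\frac Mn\sum_{i\le n}D_{t,y,i}f(y_i)
 =:\sum_yz_t(y)\bigl(Pf(y)+\eta_{t,y}(f)\bigr).
\end{equation}
The vectors $(D_{t,y,i})_{i\le M}$ are independent, with law $\operatorname{Dirichlet}(\beta/2,\ldots,\beta/2)$, and those with time index $t$ are independent of $\Fcal_t$. The variables $\eta_{t,y}(f)$ are centered, so
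\begin{equation}\label{eq:mean}
 \EE[z_{t+1}\mid\Fcal_t]=Pz_t.
\end{equation}
The formula $\EE D_iD_j=(1+\alpha\delta_{ij})/(M(M+\alpha))$ gives
\begin{equation}\label{eq:variance}
 \Var\eta_{t,y}(f)=\frac{\alpha M}{M+\alpha}\Bigl(\frac{P(f^2)(y)}n-\frac{(Pf(y))^2}M\Bigr).
\end{equation}

We can write $\eta=\eta_{t,y}(f)$ as $\sum_{i\le M}b_iD_i$ with $\sum b_i=0$. If $\gamma$ is an independent Gamma variable of shape $\beta M/2$, then $\gamma\eta$ is a linear combination of independent centered Gamma variables of shape $\beta/2$. Proposition~\ref{prop:rio} gives $\norm\gamma_r\norm\eta_r\le C_r\norm\gamma_2\norm\eta_2$. Thus
\begin{equation}\label{eq:hyper}
 \norm\eta_r\le C_r\norm\eta_2,\qquad r\ge2.
\end{equation}
By interpolation between $r=2$ and $r=4$, we may take $C_r\to1$ as $r\downarrow2$.

\begin{lemma}[One factor]\label{lem:one}
Let $B=B_1$ and $r\ge2$. Then $\EE B^*B=I$, and for all vectors $u,v$ and all $k$-frames $\Theta$,
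\[
 \norm{\langle Bu,Bv\rangle-\langle u,v\rangle}_r^2\le C_r\,\omega\sqrt{\Omega(u)\Omega(v)},\qquad
 \norm{\log^-\det(\Theta^*B^*B\Theta)}_r\le C_r .
\]
\end{lemma}
\begin{proof}
Take $f=1$ in \eqref{eq:recursion}. This gives $\EE B^*B=I$. Since $\Var\eta(1)\le\alpha\omega$, Proposition~\ref{prop:rio} and \eqref{eq:hyper} give the first bound for $u=v$. In general, scale so that $\Omega(u)=\Omega(v)=1$ and polarize, using that $\Omega^{1/4}$ is a norm.

Put $j=\min(n,k)$. For each $x$, choose a $j$-dimensional subspace of $\FF^n$ containing the range of $\Theta(x)$. Let $m_x$ be the least eigenvalue of the compression of $\frac MnA_{1,x}^*A_{1,x}$ to this subspace. It is at least $\det/\tr^{j-1}$ of the compression, and the trace has mean $j$. By \eqref{eq:logbeta}, $\norm{\log^-m_x}_r\le C_r$.

We have $\Theta^*B^*B\Theta\succeq\sum_xm_xQ(x)$ and $\sum_xQ(x)=I$. Jensen's inequality, applied along each eigenvector of $\sum_xm_xQ(x)$, gives
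\[
 \log\det(\Theta^*B^*B\Theta)\ge\sum_x\tr Q(x)\,\log m_x .
\]
The second bound follows because $\sum_x\tr Q(x)=k$.
\end{proof}

For a Hermitian $k\times k$ matrix $H$ with $\norm H\le1$, and $c\in\{\alpha,-1\}$, define a symmetric bilinear form on Hermitian matrices by
\[
 J_c(Q,Q')=\tr(HQ)\tr(HQ')+c\tr(HQHQ').
\]

\begin{lemma}[Quadratic martingales]\label{lem:quadratic}
There are numbers $b_c$ with
\[
 n_*b_\alpha\to\alpha(1+g),\qquad n_*b_{-1}\to-(1-\alpha g),
\]
such that, for every $H$ and every frame $\Theta$,
\[
 J_c(Z_t,Z_t)+\varepsilon_t-b_c\sum_{s<t}J_c(Z_s,Z_s)
\]
is a martingale for some adapted process with $|\varepsilon_t|\le C\omega F(Y_t\Theta)$.
\end{lemma}
\begin{proof}
Consider first one block, with Gram matrix $Q$. Add $l$ zero rows and multiply by a Haar matrix. Let $u_1,\ldots,u_M$ be the resulting rows, and put $h_{ij}=u_iHu_j^*$. Then
\[
 J_c(u_i^*u_i,u_j^*u_j)=h_{ii}h_{jj}+c|h_{ij}|^2 .
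\]
The vector $((h_{11}-h_{22})/2,h_{12})\in\RR^{1+\beta}$ is rotationally invariant, so $\EE h_{11}^2=\EE h_{11}h_{22}+\alpha\EE|h_{12}|^2$. For both values of $c$, the mean of the last display for $i=j$ is therefore $1+c$ times its mean for $i\ne j$. Since $\sum_iu_i^*u_i=Q$,
\[
 \EE J_c(u_i^*u_i,u_j^*u_j)=\frac{1+c\delta_{ij}}{M(M+c)}J_c(Q,Q),\qquad \EE u_i^*u_i=\frac QM .
\]

Let $Q_t(x)$ be the Gram matrices of the blocks of $Y_t\Theta$. If $\Phi$ is a real function of $P$, its diagonal is constant, and we put
\[
 [\Phi]_t=\sum_{x,y}\Phi(x,y)J_c(Q_t(x),Q_t(y)).
\]
Different sites use independent Haar matrices, so
\begin{equation}\label{eq:two}
 \EE\bigl[[\Phi]_{t+1}\mid\Fcal_t\bigr]=[P\Phi P]_t+\frac{cM}{M+c}\Bigl(\frac{\Phi(x,x)}n-\frac{P\Phi P(x,x)}M\Bigr)[I]_t .
\end{equation}
Let $\Gamma=\sum_{u\ge0}(P^{2u}-\Pi)$. Then $\Gamma(x,x)=G$ and $P\Gamma P=\Gamma-I+\Pi$. By \eqref{eq:two}, the conditional mean increments of $J_c(Z_t,Z_t)=K[\Pi]_t$ and of $[\Gamma]_t$ are, respectively,
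\[
 \frac{cM\omega}{M+c}[I]_t\qquad\text{and}\qquad
 [\Pi]_t-\frac M{M+c}\Bigl(1-c\omega G+\frac c{MK}\Bigr)[I]_t .
\]
The terms in $[I]_t$ cancel if we choose
\[
 b_c=\frac{c\omega}{K\bigl(1-c\omega G+c/(MK)\bigr)},\qquad \varepsilon_t=Kb_c[\Gamma]_t .
\]
The limits of $n_*b_c$ follow from \eqref{eq:nstar} and $MK\to\infty$. Finally, $\Gamma=\sum_u(P^u-\Pi)^2$ gives $|[\Gamma]_t|\le CF(Y_t\Theta)$.
\end{proof}

\subsection{Moments of the intensities}\label{sub:moments}
\begin{lemma}\label{lem:moment}
There are $p>2$ and $\tau_0>0$ with the following property. Put $T=\lfloor\tau_0n_*\rfloor$. For a unit vector $v$, let $z_t$ be the intensity of $Y_tv$, and let $U_t=\sum_x\norm{z_t(x)}_p^2$. Then
\begin{equation}\label{eq:moment}
 \sum_{s\le u<t}U_u\le C\Bigl(\frac{t-s}K+\frac{F(v)}{1+s/\trel}\Bigr),\qquad0\le s\le t\le2T.
\end{equation}
\end{lemma}
\begin{proof}
Iterating \eqref{eq:recursion} gives
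\[
 z_t(x)=P^tz_0(x)+\sum_{s<t}\sum_yz_s(y)\,\eta_{s,y}(P^{t-1-s}\delta_x).
\]
In lexicographic order of $(s,y)$ the summands are martingale differences. By \eqref{eq:variance},
\[
 \sum_x\Var\eta_{s,y}(P^u\delta_x)\le r_u+\frac{\alpha\omega}K,\qquad
 r_u=\frac{\alpha M}{M+\alpha}\Bigl(\omega\mu_u+\frac{\mu_u-\mu_{u+1}}M\Bigr).
\]
Put $f_t=|(P^t-\Pi)z_0|^2$, so that $\sum_tf_t=F(v)$. Proposition~\ref{prop:rio} and \eqref{eq:hyper} yield
\begin{equation}\label{eq:renewal}
 U_t\le\frac1K+f_t+\kappa_p\sum_{s<t}\Bigl(r_{t-1-s}+\frac{\alpha\omega}K\Bigr)U_s,
\end{equation}
where $\kappa_p\to1$ as $p\downarrow2$. Since $M\ge2\ge\alpha$,
\[
 \sum_ur_u\le1-\frac M{M+\alpha}(1-\alpha\omega G)\le\frac{1+\alpha\omega G}2 .
\]
As $\alpha g<1$, we can fix $p>2$ and $\epsilon>0$ with $\kappa_p\sum_ur_u\le1-2\epsilon$. We then fix $\tau_0$ so small that $2\kappa_p\alpha\omega T/K\le\epsilon$.

Summing \eqref{eq:renewal} gives $\sum_{t<2T}U_t\le\epsilon^{-1}(2T/K+G)\le C/\omega$. Substituting this back, we find
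\[
 U_t\le C/K+f_t+(\tilde r*U)_t,\qquad t\le2T,
\]
where $\tilde r_0=0$ and $\tilde r_{u+1}=\kappa_pr_u$. Hence $U_t\le C/K+(\varphi*f)_t$, with $\varphi=\sum_{m\ge0}\tilde r^{*m}$.

Both $r$ and $f$ are nonnegative combinations of the sequences $(\pi_a^{2u})_u$, $a\ge2$. So the first moment of each is at most $\trel$ times its mass. It follows that $\varphi$ has mass at most $C$ and first moment at most $C\trel$. Therefore $\sum_t(1+t/\trel)(\varphi*f)_t\le CF(v)$, which gives \eqref{eq:moment}.
\end{proof}

We keep $p,\tau_0,T$ from now on. For unit vectors $v$ and $0\le s\le t\le T$, the lemma has three consequences:
\begin{align}
 \omega\sum_{u<T}\EE\,\Omega(Y_uv)&\le C,\label{eq:a}\\
 \norm{|Y_tv|^2-|Y_sv|^2}_p^2&\le C\Bigl(\frac{t-s}{n_*}+\omega F(v)\Bigr),\label{eq:b}\\
 \omega\,\EE F(Y_tv)&\le C\Bigl(\frac{\trel}{n_*}+\frac{\omega F(v)}{1+t/\trel}\Bigr).\label{eq:c}
\end{align}
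The first follows from $\norm{\Omega(Y_uv)}_{p/2}\le U_u$ and $\omega F(v)\le\omega G\le C$. For the second, Lemma~\ref{lem:one} bounds the squared $L^p$ norm of $|Y_{u+1}v|^2-|Y_uv|^2$ by $C\omega U_u$, and Proposition~\ref{prop:rio} applies. For the third, \eqref{eq:mean} gives $\EE|P^uz_t|^2\le U_{t+u}$, and we use \eqref{eq:F2}.

\subsection{Volumes of arbitrary frames}\label{sub:volumes}
The preceding bounds concern vectors that have not been orthonormalized. They do not by themselves prevent $Z_t$ from becoming nearly singular.

\begin{proposition}\label{prop:volumes}
For each $k$ and each $r\ge2$, with suprema over all $k$-frames,
\[
 \sup_\Theta\max_{t\le T}\norm{\log\det Z_t}_r\le C_r,\qquad \sup_\Theta\,\omega\,\EE F(\Theta_T)\longrightarrow0 .
\]
\end{proposition}
\begin{proof}
Let $\theta_{t,a}$ be the columns of $\Theta_t$, and put
\[
 q_{j,t}=\omega\sum_{a\le j}\Omega(\theta_{t,a}),\qquad I_j(t)=\sum_{s<t}q_{j,s}.
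\]
We first prove by induction on $j$ that
\begin{equation}\label{eq:overlap}
 \sup_\Theta\EE I_j(T)\le C .
\end{equation}
This is trivial for $j=0$. For the inductive step, take a $j$-frame and write $v_{t,a}=Y_t\theta_{0,a}$. Let $\mathcal U$ be the set of Hermitian $j\times j$ matrices with
\[
 Z_{jj}\ge\tfrac12,\qquad |Z_{ab}-\delta_{ab}|\le\tfrac1{4j}\quad\text{for }(a,b)\ne(j,j).
\]
Every $Z\in\mathcal U$ satisfies $Z\succeq I/4$. Fix a small $\epsilon>0$ and a horizon $1\le T'\le T$. Let $\sigma\ge1$ be the first time $t$ at which $Z_t\notin\mathcal U$, or $I_{j-1}(t)>\epsilon$, or $t=T'$. We call $[0,\sigma)$ a run, and call it successful if $I_{j-1}(\sigma)>\epsilon$ or $\sigma=T'$.

For $t<\sigma$ we have $\norm{R_t^{-1}}\le2$, so $q_{j,t}\le C\omega\sum_a\Omega(v_{t,a})$. By \eqref{eq:a},
\begin{equation}\label{eq:run}
 \EE I_j(\sigma)\le C .
\end{equation}

Next we bound the probability of success from below. By optional stopping and \eqref{eq:b}, $(Z_\sigma)_{jj}$ has mean one and bounded second moment. The Paley--Zygmund inequality gives $\Prob((Z_\sigma)_{jj}\ge1/2)\ge2c_0$, where $c_0>0$ does not depend on $\epsilon$, $T'$ or the frame. Suppose that this event occurs and the run is unsuccessful. Then $|\mathcal M_{ab}|>1/(4j)$ for some $a<j$ and $b\le j$, where
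\[
 \mathcal M_{ab}=\sum_t\iota_t\,(Z_{t+1}-Z_t)_{ab},\qquad \iota_t=\mathbf 1\{t<\sigma,\ I_{j-1}(t+1)\le\epsilon\}.
\]
The indicator $\iota_t$ is $\Fcal_t$-measurable. For $t<\sigma$ and $a<j$, the vector $v_{t,a}$ has length at most $2$ and lies in the span of $\theta_{t,1},\ldots,\theta_{t,j-1}$. Hence $\omega\sum_t\iota_t\Omega(v_{t,a})\le C\epsilon$. Lemma~\ref{lem:one}, the Cauchy--Schwarz inequality and \eqref{eq:a} now give
\[
 \EE|\mathcal M_{ab}|^2\le C\,\EE\sum_t\iota_t\,\omega\sqrt{\Omega(v_{t,a})\Omega(v_{t,b})}\le C\sqrt\epsilon .
\]
We fix $\epsilon$ so small that, by Chebyshev's inequality, a run is successful with probability at least $c_0$.

Cover $[0,T)$ by consecutive runs. Each starts from the current orthonormal frame and has the remaining time as its horizon. There are at most $1+I_{j-1}(T)/\epsilon$ successful runs. By the strong Markov property, the expected number of all runs is at most $c_0^{-1}(1+\EE I_{j-1}(T)/\epsilon)$. This is bounded by the induction hypothesis, and \eqref{eq:run} proves \eqref{eq:overlap}.

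By \eqref{eq:overlap} and the Markov property, $\EE[I_k(T)-I_k(s)\mid\Fcal_s]\le C$ for every $s\le T$. Expanding a power as a sum over ordered times and conditioning successively, we get
\begin{equation}\label{eq:kac}
 \EE I_k(T)^m\le m!\,C^m,\qquad m\ge1 .
\end{equation}

Now put $\Delta_t=\Theta_t^*B_{t+1}^*B_{t+1}\Theta_t-I$ and $\ell_t=\log\det(I+\Delta_t)$, so that $\log\det Z_t=\sum_{s<t}\ell_s$. Considering separately $\norm{\Delta_t}\le1/2$ and $\norm{\Delta_t}>1/2$, we find
\[
 |\ell_t|\le C(1+\ell_t^-)\norm{\Delta_t},\qquad |\ell_t-\tr\Delta_t|\le C(1+\ell_t^-)\norm{\Delta_t}^2 .
\]
By Lemma~\ref{lem:one} and H\"older's inequality,
\[
 \bigl|\EE[\ell_t\mid\Fcal_t]\bigr|\le Cq_{k,t},\qquad \EE\bigl[|\ell_t|^r\mid\Fcal_t\bigr]\le C_rq_{k,t}^{r/2}.
\]
Rosenthal's inequality bounds $\EE|\log\det Z_t|^r$ by $C_r\EE[I_k(T)^r+I_k(T)^{r/2}]$. With \eqref{eq:kac}, this proves the first assertion.

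In particular, $\norm{Z_T^{-1}}\le(\tr Z_T)^{k-1}/\det Z_T$ is tight, uniformly in $\Theta$. By \eqref{eq:F1}, $F(\Theta_T)\le\norm{Z_T^{-1}}^2F(Y_T\Theta)$. By \eqref{eq:F1} and \eqref{eq:c}, $\omega\EE F(Y_T\Theta)\le C\trel/n_*\to0$. Thus $\omega F(\Theta_T)\to0$ in probability, uniformly in $\Theta$. It is also bounded, by \eqref{eq:F1} and \eqref{eq:F2}, so the second assertion follows.
\end{proof}

\subsection{The diffusion limit of the Gram matrix}\label{sub:diffusion}
Let $\sW$ be the centered Brownian motion on Hermitian $k\times k$ matrices with
\[
 \Var\tr(H\sW_1)=\alpha\bigl(\tr H^2+g(\tr H)^2\bigr).
\]
On the cone of positive definite matrices, consider
\begin{equation}\label{eq:sde}
 d\sZ=\sR^*\,d\sW\,\sR,\qquad \sZ_0=I,
\end{equation}
where $\sZ=\sR^*\sR$ is the Cholesky decomposition. The coefficients are smooth, so there is a unique solution up to the exit time. It\^o's formula for the leading principal minors gives
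\begin{equation}\label{eq:ito}
 \log(\sR_\tau)_{jj}^2=(\sW_\tau)_{jj}-\tau\Bigl(j-1+\frac{1+g}\beta\Bigr).
\end{equation}
Here we used that the off-diagonal entries of $\sW_1$ have mean square one, and that its diagonal has covariance $\alpha(I+g\one\one^{\mathsf T})$.

By \eqref{eq:ito} the determinant does not reach zero, and the trace is a nonnegative local martingale. So the solution never exits. The generator is elliptic, so $\sZ_\tau$ has a density for $\tau>0$. Splitting off from $\sW$ an independent scalar Brownian motion of variance $\alpha g$ per unit time gives
\begin{equation}\label{eq:factor}
 \sZ_\tau=e^\zeta\,\sZ^0_\tau,
\end{equation}
where $\sZ^0$ is the solution for $g=0$, and $\zeta$ is independent of it and distributed as in Theorem~\ref{thm:main}(iii).

\begin{proposition}\label{prop:diffusion}
If the frames $\Theta$ satisfy $\omega F(\Theta)\to0$, and $N/n_*\to\tau\in(0,\infty)$, then $Z_N\Rightarrow\sZ_\tau$.
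\end{proposition}
\begin{proof}
Put $Z(\tau)=Z_{\lfloor\tau n_*\rfloor}$ for $\tau\le\tau_0$. By \eqref{eq:b} and polarization, each entry satisfies
\begin{equation}\label{eq:tight}
 \norm{(Z_t-Z_s)_{ab}}_p^2\le C\,\frac{t-s}{n_*}+o(1),
\end{equation}
uniformly for $s\le t\le T$. Pass to a subsequence along which the finite-dimensional laws of $Z(\cdot)$ converge on a countable dense set of times. Since $p>2$, Kolmogorov's criterion extends the limit to a continuous process $\bar Z$. By \eqref{eq:tight}, convergence then holds at all times in $[0,\tau_0]$.

Linear and quadratic functions of $Z_t$ are uniformly integrable, so $\bar Z$ is a martingale. In Lemma~\ref{lem:quadratic} we have $\max_{t\le T}\EE|\varepsilon_t|\to0$, by \eqref{eq:F1} and \eqref{eq:c}. By \eqref{eq:tight}, the time sums there are approximated in $L^1$ by Riemann sums on a fixed grid. Hence
\[
 J_\alpha(\bar Z,\bar Z)-\alpha(1+g)\int_0^\cdot J_\alpha(\bar Z,\bar Z),\qquad
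 J_{-1}(\bar Z,\bar Z)+(1-\alpha g)\int_0^\cdot J_{-1}(\bar Z,\bar Z)
\]
are martingales. Since $(1+\alpha)(\tr H\bar Z)^2=J_\alpha(\bar Z,\bar Z)+\alpha J_{-1}(\bar Z,\bar Z)$, we obtain
\[
 d\langle\tr H\bar Z\rangle=\alpha\bigl(\tr(H\bar ZH\bar Z)+g(\tr H\bar Z)^2\bigr)\,d\tau
\]
for every $H$. By L\'evy's characterization, $\bar Z$ solves \eqref{eq:sde} up to its exit time. So it has the law of $\sZ$. This proves the proposition for $\tau\le\tau_0$.

For larger $\tau$, write $Z_N=R_T^*Z'_{N-T}R_T$, where $Z'$ is formed from the frame $\Theta_T$ and the later factors. By Proposition~\ref{prop:volumes}, $\omega F(\Theta_T)\to0$ in probability. The diffusion has the corresponding property $\sZ_\tau=\sR_{\tau_0}^*\sZ'_{\tau-\tau_0}\sR_{\tau_0}$, with $\sZ'$ an independent copy. Induction on $\lceil\tau/\tau_0\rceil$ completes the proof.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:main}}\label{sub:completion}
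We need a two-sided version of the projection estimate of \cite{HP}, with no loss in the dimension. Put
\[
 w_i=\frac{s_i(Y_N)^2}{nK},\qquad \rho_j=\sum_{i\ge j}w_i .
\]

\begin{lemma}\label{lem:projection}
If $\Theta$ is a Haar $k$-frame independent of the factors, then for all $N$ and all $j\le k$,
\[
 \EE\bigl|\log(R_N)_{jj}^2-\log\rho_j\bigr|\le C .
\]
\end{lemma}
\begin{proof}
Condition on $Y_N$, and let $\Theta'$ be the Haar frame obtained by writing $\Theta$ in the basis of right singular vectors. By the Cauchy--Binet formula,
\[
 \prod_{a\le j}(R_N)_{aa}^2=\sum_{|\mathcal I|=j}\Bigl(\prod_{i\in\mathcal I}w_i\Bigr)(nK)^j|\det\Theta'_{\mathcal I}|^2,
\]
where $\Theta'_{\mathcal I}$ uses the rows in $\mathcal I$ and the first $j$ columns. The variables $(nK)^j|\det\Theta'_{\mathcal I}|^2$ have mean at most $j^j$. Their logarithms are bounded in $L^1$, by \eqref{eq:logbeta} with $(n,M)$ replaced by $(j,nK)$.

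By Jensen's inequality, the logarithm of the left side is therefore within $C$ in $L^1$ of $\log e_j(w)$, where $e_j$ is the elementary symmetric polynomial. Summing over one index at a time shows that $\rho_1\cdots\rho_j/j!\le e_j(w)\le\rho_1\cdots\rho_j$. Subtracting the estimates for $j$ and $j-1$ proves the lemma.
\end{proof}

Divide time into blocks of length $T$. Let $\Lambda_i\in\RR^k$ have coordinates
\[
 (\Lambda_i)_j=\log(R_{iT})_{jj}^2-\log(R_{(i-1)T})_{jj}^2,
\]
and put $m(\Theta)=\EE_\Theta\Lambda_1$ and $\Sigma(\Theta)=\Cov_\Theta\Lambda_1$. By Proposition~\ref{prop:volumes}, applied to the leading subframes, every moment of $\Lambda_1$ is bounded uniformly in $\Theta$. If $\omega F(\Theta)\to0$, then Proposition~\ref{prop:diffusion} and \eqref{eq:ito} show that $m(\Theta)\to\bar m$ and $\Sigma(\Theta)\to\bar\Sigma$, where
\[
 \bar m_j=-\tau_0\Bigl(j-1+\frac{1+g}\beta\Bigr),\qquad \bar\Sigma=\alpha\tau_0(I+g\one\one^{\mathsf T}).
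\]
The second assertion of Proposition~\ref{prop:volumes} therefore gives
\begin{equation}\label{eq:delta}
 \delta:=\sup_\Theta\EE_\Theta\bigl[|m(\Theta_T)-\bar m|+\norm{\Sigma(\Theta_T)-\bar\Sigma}\bigr]\longrightarrow0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $m^*_j=T(2\lambda_j-\log(n/M))$. Fix the model and start from a Haar frame. Since $w_j\le\rho_j\le nKw_j$, Lemma~\ref{lem:projection} gives
\begin{equation}\label{eq:cesaro}
 m^*=\lim_{r\to\infty}\frac1r\sum_{i<r}\EE\,m(\Theta_{iT}).
\end{equation}
Every term with $i\ge1$ is within $\delta$ of $\bar m$. Thus $|m^*-\bar m|\le\delta$, which is (i).
\end{proof}

The error $\delta$ per block is not negligible for (ii), because the number of blocks may be arbitrarily large. We need these errors to decorrelate.

\begin{lemma}\label{lem:mixing}
For all $i\ge1$, $\ \sup_\Theta|\EE_\Theta m(\Theta_{iT})-m^*|\le Ci^{-2}$.
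\end{lemma}
\begin{proof}
For a subspace $E$, let $\vol_t(E)$ be the Gram determinant of the image under $Y_t$ of an orthonormal basis of $E$, with $\vol_t(\{0\})=1$. Put $\Psi(E)=\EE\log\vol_T(E)$. This function is bounded, and $m_1+\cdots+m_j$ is its value on the span of the first $j$ columns. By \eqref{eq:cesaro} and the Markov property, it suffices to prove
\begin{equation}\label{eq:osc}
 \EE\bigl|\Psi(Y_{iT}E)-\Psi(Y_{iT}E')\bigr|\le Ci^{-2}
\end{equation}
for subspaces $E,E'$ of dimension $j\le k$. Changing one basis vector at a time, we may assume that $\dim(E\cap E')=j-1$. The single nonzero principal angle $\phi_t$ between $Y_tE$ and $Y_tE'$ then satisfies
\begin{equation}\label{eq:angle}
 \sin^2\phi_t=\sin^2\phi_0\,\frac{\vol_t(E\cap E')\vol_t(E+E')}{\vol_t(E)\vol_t(E')}.
\end{equation}

Use \eqref{eq:delta} with $k+1$ in place of $k$. For $s\ge2$, the vector $\EE[\Lambda_s\mid\Fcal_{(s-2)T}]$ is within $\delta$ of $\bar m$. After subtracting it, the $\Lambda_s$ with even $s$ are martingale differences with bounded fourth moments, and so are those with odd $s$. Once $\delta$ is small enough, every subspace $E''$ of dimension $j'\le k+1$ therefore satisfies
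\[
 \Prob\bigl(|\log\vol_{iT}(E'')-i(\bar m_1+\cdots+\bar m_{j'})|>i\tau_0/8\bigr)\le Ci^{-2}.
\]
As $\bar m_{j+1}-\bar m_j=-\tau_0$, \eqref{eq:angle} gives $\sin\phi_{iT}\le e^{-i\tau_0/4}$ outside an event of probability $Ci^{-2}$.

It remains to compare $\Psi$ on two such subspaces $E_1,E_2$ at an angle $\phi$ with $\sin\phi\le e^{-i\tau_0/4}$. Their unit $j$-vectors can be chosen so that $\psi_2=\psi_1\cos\phi+\psi_3\sin\phi$, with $\psi_3$ a unit decomposable $j$-vector. Let $\mathcal L=\log(|Y_T\psi_3|/|Y_T\psi_1|)$, with $Y_T$ acting on the exterior power. It has a bounded third absolute moment by Proposition~\ref{prop:volumes}. Splitting according to whether $\mathcal L\le i\tau_0/8$, we get
\[
 \Psi(E_2)-\Psi(E_1)\le2\EE\log(1+e^{\mathcal L}\sin\phi)\le Ci^{-2}.
\]
The same holds with $E_1,E_2$ exchanged, which proves \eqref{eq:osc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
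Start from a Haar frame, which we include in $\Fcal_0$. Let $r=\lfloor N/T\rfloor\to\infty$ and $d_i=m(\Theta_{iT})-m^*$. Then
\[
 \sum_{i=1}^r\Lambda_i-rm^*=\sum_{i=1}^r\bigl(\Lambda_i-m(\Theta_{(i-1)T})\bigr)+\sum_{i=0}^{r-1}d_i .
\]
The $d_i$ are bounded, and $\EE|d_i|\le2\delta$ for $i\ge1$. By Lemma~\ref{lem:mixing}, $|\EE\langle d_i,d_{i+s}\rangle|\le C\delta(1+s)^{-2}$ for $i\ge1$ and $s\ge0$. So the last sum has second moment at most $C(1+r\delta)=o(r)$.

The other sum is a martingale whose differences have bounded fourth moments. By \eqref{eq:delta}, the average of their conditional covariances tends to $\bar\Sigma$ in $L^1$. The last $N-rT$ factors contribute a tight term, by Proposition~\ref{prop:volumes}. The martingale central limit theorem gives
\begin{equation}\label{eq:clt}
 \sqrt{\frac{n_*}N}\Bigl(\log(R_N)_{jj}^2-2N\lambda_j+N\log\frac nM\Bigr)_{j\le k}\Longrightarrow\Ncal\bigl(0,\alpha(I+g\one\one^{\mathsf T})\bigr).
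\end{equation}

Apply this, part (i) and Lemma~\ref{lem:projection} with $k+1$ in place of $k$. They show that $\rho_{j+1}/\rho_j\to0$ in probability for $j\le k$. Hence $w_j/\rho_j\to1$, and $\log w_j-\log(R_N)_{jj}^2$ is tight. Since
\[
 \log w_j=2N\lambda_{j,N}-N\log\frac nM-\log(nK),
\]
part (ii) follows from \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
A uniform unit vector satisfies $\EE\Omega(v)\le3/K$. By \eqref{eq:F1} and \eqref{eq:F2}, a Haar frame therefore has $\omega\EE F(\Theta)\le C\omega\trel/K\to0$, and Proposition~\ref{prop:diffusion} applies to it. In the basis of right singular vectors of $Y_N$, realize this frame by orthonormalizing a standard Gaussian matrix with rows $\gamma_i\in\FF^k$. Since $nK\to\infty$, we obtain for every $k$
\[
 \sum_iw_i\gamma_i^*\gamma_i\Longrightarrow\sZ_\tau ,
\]
where the $\gamma_i$ are independent of $w$.

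We have $\EE\rho_1=1$. So along a subsequence, $(\rho_1,w_1,w_2,\ldots)$ converges in law to some $(\bar\rho,\bar w_1,\bar w_2,\ldots)$, with $\bar w_0:=\bar\rho-\sum_{i\ge1}\bar w_i\ge0$. The bound $\sum_{i>q}w_i^2\le\rho_1^2/q$ makes $\sum_{i>q}w_i(\gamma_i^*\gamma_i-I)$ uniformly small in probability as $q\to\infty$. Consequently, for every $k$,
\begin{equation}\label{eq:representation}
 \sZ_\tau\ \stackrel{\mathrm d}=\ \bar w_0I_k+\sum_{i\ge1}\bar w_i\gamma_i^*\gamma_i .
\end{equation}

The nonzero eigenvalues of $k^{-1}\sum_i\bar w_i\gamma_i^*\gamma_i$ are those of the infinite matrix $(k^{-1}\sqrt{\bar w_i\bar w_{i'}}\,\gamma_i\gamma_{i'}^*)_{i,i'\ge1}$. Given the weights, its squared Hilbert--Schmidt distance from $\diag(\bar w_i)$ has mean at most $2\bar\rho^2/k$. Thus $(\bar w_j)_{j\ge1}$ is the limit in law, as $k\to\infty$, of the ordered eigenvalues of $\sZ_\tau/k$. Its law does not depend on the subsequence, so $(w_j)$ converges.

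If $\bar w_j=0$, the right side of \eqref{eq:representation} has a repeated eigenvalue for $k=j+1$. This has probability zero, since $\sZ_\tau$ has a density.

Call the limit $(\nu_j(\tau))$ when $g=0$, for instance when $K=1$ and $n\to\infty$. By \eqref{eq:factor}, the limit for general $g$ is $(e^\zeta\nu_j(\tau))$. Finally, for $K=1$ and fixed $n$, the matrix $B_1$ converges in law as $l\to\infty$ to a Ginibre matrix with entries of variance $1/n$, and $1/\omega\to n$. Letting $l$ grow fast enough with $n$ shows that Ginibre products have the limit $(\nu_j(\tau))$.
\end{proof}

\section{Extensions of the main theorem}\label{sec:extensions}
We show that a transition takes place at $g=\beta/2$. We then replace the Haar blocks by independent entries.

\subsection{The threshold}
\begin{theorem}\label{thm:threshold}
For the product \eqref{eq:model}, suppose that $n,l\to\infty$, $\omega\trel/K\to0$, and $\omega G\to g\in[0,\infty)$. Then
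\[
 \frac K\omega\Bigl(\frac12\log\frac n{n+l}-\lambda_1\Bigr)\longrightarrow
 \begin{cases}\dfrac1{2(\beta-2g)},&g<\beta/2,\\[8pt] \infty,&g\ge\beta/2.\end{cases}
\]
In particular, on the two-dimensional torus of Corollary~\ref{cor:torus} with $l=n\sim a\log L$, $a>0$, the limit is finite exactly when $a>2/(\pi\beta)$.
\end{theorem}
\begin{proof}
The first case is Theorem~\ref{thm:main}(i). For the second, compare $l$ with a smaller truncation $l'$, whose quantities we mark with a prime. The Dirichlet weights in \eqref{eq:recursion} can be coupled so that
\[
 MD_{t,y,i}=\vartheta_{t,y}\,M'D'_{t,y,i},\qquad i\le n,
\]
where the $\vartheta_{t,y}$ are rescaled Beta variables of mean one, independent of each other and of $D'$. Then $\EE[|Y_Nv|^2\mid D']=|Y'_Nv|^2$. Apply Jensen's inequality, average over a uniform $v$, and let $N\to\infty$. This gives
\[
 \frac12\log\frac n{n+l}-\lambda_1\ge\frac12\log\frac n{n+l'}-\lambda_1' .
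\]
Consecutive values of $\omega'=1/n-1/(n+l')$ differ by at most $n^{-2}=o(\omega)$. For any $g'\in(0,\beta/2)$ we can therefore choose $l'<l$ with $\omega'/\omega\to g'/g$. By the first case, the lower limit in question is at least $g'/(2g(\beta-2g'))$. Let $g'\uparrow\beta/2$.

In the two-dimensional example, $\omega=1/(2n)$ and $g=1/(\pi a)$.
\end{proof}

\subsection{Band matrices with independent entries}
Let $V$ be a finite abelian group of order $K$. Let $P$ be as before and translation invariant. Fix a centered random variable $\xi$ with a log-concave density on $\FF$ and $\EE|\xi|^2=1$. If $\FF=\mathbb C$, assume also that $\EE\xi^2=0$. With independent copies $\xi_{t,x,y}$ of $\xi$, put
\[
 B_t=\bigl(\sqrt{P(x,y)}\,\xi_{t,x,y}\bigr)_{x,y\in V},\qquad X_N=B_N\cdots B_1 .
\]
Write $\kappa=\EE|\xi|^4-1-\alpha$ and $\chi=\kappa P^2(0,0)$. Both vanish for Gaussian entries.

\begin{theorem}\label{thm:band}
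Suppose that $\trel/K\to0$, $G\to1+h$ and $\chi\to\chi_\infty$. Put
\[
 g=h+\frac\beta2\chi_\infty(1+h),\qquad n_*=K(1+h)\Bigl(1-\frac{2g}\beta\Bigr),
\]
and assume that $\max(g,h)<\beta/2$. Then $g\ge0$, and all three parts of Theorem~\ref{thm:main} hold with $n/(n+l)$ replaced by $1$ and $nK$ replaced by $K$.
\end{theorem}

\begin{corollary}\label{cor:band}
Let $V=(\ZZ/L\ZZ)^d$ with $L\to\infty$, and let $P(0,\cdot)$ be uniform on $\{|x|_\infty\le W\}$, where $W$ is an integer with $1\le W<L/2$. Theorem~\ref{thm:band} applies with $g=h=0$ if $d=1$ and $W/\sqrt L\to\infty$, or if $d=2$ and $W/\sqrt{\log L}\to\infty$. For $d\ge3$ it applies to every fixed $W\ge W_0$, where $W_0$ depends only on $d$ and the law of $\xi$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Along a subsequence, let $q=\lim P^2(0,0)$. From $P^{2u}(0,0)\ge(P^2(0,0))^u$ we get $(1+h)(1-q)\ge1$. Since $\kappa\ge-\alpha$, this gives $g\ge h-q(1+h)\ge0$.

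In the proof of Theorem~\ref{thm:main}, the factors entered only through \eqref{eq:mean} and Lemmas~\ref{lem:one}, \ref{lem:quadratic} and~\ref{lem:moment}. We verify these with blocks of size one and $\omega=1$. Constants may now also depend on $h$ and on the law of $\xi$.

\emph{One factor.} We have $z_{t+1}=Pz_t+\eta_t$, where the $\eta_t(x)$ are independent and centered given $\Fcal_t$. A direct expansion and Proposition~\ref{prop:rio} give
\begin{equation}\label{eq:bandnoise}
\begin{aligned}
 \EE[\eta_t(x)^2\mid\Fcal_t]&=\alpha(Pz_t(x))^2+\kappa\sum_yP(x,y)^2z_t(y)^2,\\
 \EE[|\eta_t(x)|^r\mid\Fcal_t]&\le C_r(Pz_t(x))^r .
\end{aligned}
\end{equation}
This yields \eqref{eq:mean} and the first bound of Lemma~\ref{lem:one}.

For the second bound we use the Carbery--Wright inequality \cite[Theorem~8]{CW}: a polynomial $f$ of degree at most $m$ in a log-concave random vector satisfies $\Prob(|f|\le\epsilon\EE|f|)\le Cm\epsilon^{1/m}$, with $C$ universal. It suffices to bound the mean of $f=\det(\Theta^*B^*B\Theta)$ from below. By the Cauchy--Binet formula, $\EE f=\sum_{|\mathcal I|=k}|\det\Theta_{\mathcal I}|^2p_{\mathcal I}$. Here $p_{\mathcal I}$ is the probability that independent $P$-steps from the sites of $\mathcal I$ end at distinct sites.

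If $\max P\le k^{-2}$, a union bound gives $p_{\mathcal I}\ge1/2$. Otherwise $p_{\mathcal I}\ge k^{-2k}$, since all the steps may equal the most likely one. Thus $\EE f$ is bounded below. The same argument with $k=K$ shows that $\log|\det B|$ is integrable, so the exponents are finite.

\emph{Moments.} Put $U'_t=\alpha\sum_x\norm{Pz_t(x)}_p^2+\chi^+U_t$. Interpolation in \eqref{eq:bandnoise} and Minkowski's inequality in $L^{p/2}$ bound $\sum_x\norm{\eta_t(x)}_p^2$ by $U'_t$ times a factor that tends to one as $p\downarrow2$. Apply Proposition~\ref{prop:rio} to $z_t=P^tz_0+\sum_{s<t}P^{t-1-s}\eta_s$ and to its image under $P$. We get
\[
 U'_t\le C\Bigl(\frac1K+f_t\Bigr)+\kappa_p\sum_{s<t}\Bigl(r_{t-1-s}+\frac CK\Bigr)U'_s,\qquad r_u=\alpha\mu_{u+1}+\chi^+\mu_u,
\]
again with $\kappa_p\to1$. Here $\sum_ur_u\to\alpha\max(g,h)<1$. The argument following \eqref{eq:renewal} proves \eqref{eq:moment} for $U'$. Since $U_{t+1}\le CU'_t$ and $U_0\le1/K+F(v)$, it holds for $U$ as well.

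\emph{Quadratic martingales.} Each $Q_t(x)$ now has rank at most one, so $J_c(Q_t(x),Q_t(x))=(1+c)(\tr HQ_t(x))^2$. The fourth moment expansion reads
\[
 \EE\bigl[(\tr HQ_{t+1}(x))^2\mid\Fcal_t\bigr]=J_\alpha\bigl(PQ_t(x),PQ_t(x)\bigr)+\kappa\sum_yP(x,y)^2(\tr HQ_t(y))^2 .
\]
Put $\chi_\alpha=\chi$ and $\chi_{-1}=0$. Independence of the rows gives, in place of \eqref{eq:two},
\[
 \EE\bigl[[\Phi]_{t+1}\mid\Fcal_t\bigr]=[P\Phi P]_t+\Phi(0,0)\,[cP^2+\chi_cI]_t .
\]
Let $\Gamma_c=(cP^2+\chi_cI)\Gamma$. The conditional mean increments of $J_c(Z_t,Z_t)$ and of $[\Gamma_c]_t$ are
\[
 [cP^2+\chi_cI]_t\qquad\text{and}\qquad(c+\chi_c)[\Pi]_t-(1-\Gamma_c(0,0))[cP^2+\chi_cI]_t .
\]
So we take
\[
 b_c=\frac{c+\chi_c}{K(1-\Gamma_c(0,0))},\qquad \varepsilon_t=\frac{[\Gamma_c]_t}{1-\Gamma_c(0,0)} .
\]
We have $\Gamma_\alpha(0,0)\to\alpha g$ and $\Gamma_{-1}(0,0)\to-h$. Hence $n_*b_\alpha\to(1+h)(\alpha+\chi_\infty)=\alpha(1+g)$ and $n_*b_{-1}\to-(1-\alpha g)$. As before, $|\varepsilon_t|\le CF(Y_t\Theta)$. This is Lemma~\ref{lem:quadratic}.
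\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
The eigenvalues $\widehat P(\theta)$, for $\theta\in(2\pi\ZZ/L)^d\cap(-\pi,\pi]^d$, are products of normalized Dirichlet kernels. They satisfy $1-\widehat P(\theta)^2\ge C^{-1}\min(1,W^2|\theta|^2)$, and their mean square is $P^2(0,0)=(2W+1)^{-d}$. Hence $\trel\le C(L/W)^2$, $|\chi|\le CW^{-d}$, and
\[
 0\le G-\mu_0\le CW^{-d}+\frac CK\sum_{0<|\theta|\le1/W}\frac1{W^2|\theta|^2}.
\]
The right side is $O(L/W^2)$ for $d=1$, $O(W^{-2}\log L)$ for $d=2$, and $O(W^{-d})$ for $d\ge3$. In the last case, for fixed $W$, the sum defining $G$ converges to the corresponding integral.
\end{proof}

\end{document}
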